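\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Problem}[1]{\textnormal{\textsf{#1}}}
\newcommand{\SCut}{\Problem{SparsestCut}}
\newcommand{\BSep}{\Problem{BalancedSeparator}}
\newcommand{\MCut}{\Problem{MaxCut}}
\newcommand{\XOR}{\Problem{Max-3-XOR}}
\newcommand{\fcLP}{\operatorname{fc}_{\mathrm{LP}}}
\newcommand{\fcSDP}{\operatorname{fc}_{\mathrm{SDP}}}
\DeclareMathOperator{\val}{val}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{Short reductions for extended formulations of cut problems}
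\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Braun, Pokutta and Roy that
\SCut{} with a supply graph of treewidth \(2\) has no small LP formulation
within a factor \(2-\varepsilon\), and no small SDP formulation within a
factor \(16/15-\varepsilon\). Both bounds come from one operation: replace
each supply edge by a gadget in such a way that capacity minus demand does
not decrease on any cut. The argument bypasses the SDP-hardness of \MCut{},
whose original derivation has a gap, and raises \(16/15\) to \(15/14\).

We also prove their companion theorem on \BSep{} without Unique Games or
Fourier analysis, and with a matching as the demand graph.
\end{abstract}

\section{Introduction}

A lower bound on the size of linear or semidefinite formulations limits a
broad family of algorithms without any complexity assumption. Such bounds are
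proved directly for a few base problems and carried to others by reductions.
Braun, Pokutta and Roy \cite{BPR} extended this method to objectives that are
ratios. Their paper contains several results. We take as its main theorem the
leading hardness result, \cite[Theorem~6.1]{BPR}: for every
\(\varepsilon\in(0,1)\) there are \(\eta,\eta'>0\) such that, for all large
\(n\),
\begin{equation}\label{eq:BPR}
\begin{aligned}
\fcLP\bigl(\SCut(n,2),\ \eta(1+\varepsilon),\ \eta(2-\varepsilon)\bigr)
 &\ge n^{\Omega(\log n/\log\log n)},\\
\fcSDP\bigl(\SCut(n,2),\ \eta'(1+\tfrac{4\varepsilon}{5}),\
 \eta'(\tfrac{16}{15}-\varepsilon)\bigr)
 &\ge n^{\Omega(\log n/\log\log n)}.
\end{aligned}
\end{equation}
The notation is explained in Section~\ref{sec:prelim}.

The original proof starts from lower bounds for constraint satisfaction
problems. It combines a factorization theorem, a reduction theorem for
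fractional problems, and the powering lemmas of Gupta, Talwar and Witmer
\cite{GTW}. The SDP half also needs an SDP lower bound for \MCut{}, obtained
from a gadget of \cite{TSSW}. Here we use none of these four tools. We quote
only the starting point, the standard lower bounds for constraint
satisfaction (Theorem~\ref{thm:base}), and prove every step from there.

\subsection*{Related Work}

The model of formulations follows \cite{CLRS,BPZ,BPR}. The base lower bounds
are from \cite{CLRS,LRS} and were strengthened in \cite{KMR,KL,PP}. We know of
no proof of \eqref{eq:BPR} other than the one in \cite{BPR}.

Encoding \MCut{} as demands on \(K_{2,n}\) is due to \cite{CK,CKR}. Lee and
Raghavendra \cite{LR} iterated \(K_{2,n}\) to obtain series-parallel graphs
with flow-cut gap tending to \(2\). In \cite{GTW} this iteration becomes a
reduction, whose analysis keeps separate estimates for cuts that do and do
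not separate the two terminals. We use the same graphs with different
weights.

Our soundness argument is closest to the work of Chekuri, Shepherd and Weibel
\cite{CSW}, who gave an elementary recursive proof of the flow-cut gap. We
borrow from it the idea of exchanging a supply edge for a two-terminal
instance while preserving the cut condition; see also
\cite[Lemma~3.3]{CSW}. Our gadget for \XOR{} is a variant of the conflict
graph of \cite{FGLSS}. The doubled graph used for \BSep{} is the standard
encoding of \Problem{MinUnCut} \cite{ACMM,KeV}.

\subsection*{Contribution}

\begin{description}
\item[\normalfont\emph{Soundness from one inequality.}]
We build the upper bound on the base instance into the capacities. Soundness
then says only that capacity is at least demand on every cut. This statement
is the same on all levels of the recursion, and it is checked on a single
gadget.

\item[\normalfont\emph{Direct SDP-hardness.}]
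The same check allows the vertices of the gadget to carry prices. With
prices, a graph on ten vertices reduces \XOR{} directly to \SCut{}. This gives
a better factor and avoids a step of \cite{BPR} that fails as written
(Remark~\ref{rem:gap}).

\item[\normalfont\emph{Elementary hardness of \BSep.}]
By \cite[Theorem~6.2]{BPR}, \BSep{} is LP-hard within every constant factor,
for demand graphs whose treewidth depends on the factor. That proof uses
Unique Games and the long code analysis of \cite{KV}. We reduce from \MCut{}
in two paragraphs, with treewidth \(1\) for all factors.
\end{description}

Table~\ref{tab:results} compares the statements. The other results of
\cite{BPR} are not treated here.

\begin{table}[h]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcclc}
Problem & Factor in \cite{BPR} & Factor here & Source here & Paradigm\\\hline
\SCut, supply treewidth \(2\) & \(2-\varepsilon\) & \(2-\varepsilon\)
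 & \MCut & LP\\
\SCut, supply treewidth \(2\) & \(\frac{16}{15}-\varepsilon\)
 & \(\frac{15}{14}-\varepsilon\) & \XOR & SDP\\
\BSep, demand treewidth \(k\) & any, \(k\) large & any, \(k=1\)
 & \MCut & LP
\end{tabular}
\caption{Constant factors that small formulations cannot achieve.}
\label{tab:results}
\end{table}

\subsection*{Outline}

Section~\ref{sec:prelim} fixes the model and states the base bounds.
Section~\ref{sec:prices} contains the reduction. Section~\ref{sec:hard}
applies it to \SCut{} and then treats \BSep.

\section{Preliminaries}\label{sec:prelim}

A \emph{weight function} \(h\) on a finite set \(V\) assigns a nonnegative
number to each unordered pair in \(V\). For \(X\subseteq V\), let \(h(X)\) be
the total weight of the pairs with exactly one end in \(X\). We write
\(\chi(\cdot)\) for the indicator of a statement.

\subsection{Optimization Problems}

\begin{definition}[Cut problems]
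An instance of \(\SCut(n,2)\) is a pair of weight functions on \([n]\), the
capacity \(c\) and the demand \(d\), where the support of \(c\) has treewidth
at most \(2\). One minimizes \(c(X)/d(X)\) over \(X\subseteq[n]\), reading the
ratio as \(\infty\) if \(d(X)=0\).

In \(\BSep(n,d)\) the demand \(d\) is fixed, with total weight \(D\). An
instance is an arbitrary capacity \(c\), and one minimizes \(c(X)\) over the
sets with \(d(X)\ge D/4\).
\end{definition}

\begin{definition}[Base problems]
The solutions of \(\MCut(m)\) and \(\XOR(m)\) are the assignments
\(x\in\{0,1\}^m\). An instance \(\cI\) is a probability distribution on
constraints. These have the form \(x_i\ne x_j\) for \MCut{} and
\(x_i+x_j+x_k=b \pmod 2\) for \XOR, with distinct indices and
\(b\in\{0,1\}\). One maximizes the probability \(\val_\cI(x)\) that \(x\)
satisfies a random constraint.
\end{definition}

\subsection{LP and SDP formulations}

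Fix guarantees \(C,S>0\). An instance is \emph{sound} if its optimum is at
most \(S\) (for maximization) or at least \(S\) (for minimization).

\begin{definition}[Formulation, \cite{BPZ,BPR}]
An LP of size \(r\) is a polyhedron \(Q\) defined by \(r\) inequalities. An
SDP of size \(r\) is an affine section \(Q\) of the cone of positive
semidefinite \(r\times r\) matrices. A \emph{\((C,S)\)-approximate
formulation} consists of such a set \(Q\) and the following data.
\begin{description}
\item[Solutions.] A point \(q^s\in Q\) for every solution \(s\).
\item[Instances.] For every sound instance \(\cI\), an affine function \(f\)
with \(f(q^s)=\val_\cI(s)\) for all \(s\), such that \(f\le C\) on \(Q\) (for
maximization) or \(f\ge C\) on \(Q\) (for minimization).
\end{description}
For \SCut, a sound instance \((c,d)\) instead has two affine functions with
\(f_c(q^X)=c(X)\) and \(f_d(q^X)=d(X)\) for all \(X\), such that
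\(f_c\ge Cf_d\ge0\) on \(Q\). The least size of a formulation of a problem
\(\cP\) is denoted by \(\fcLP(\cP,C,S)\) or \(\fcSDP(\cP,C,S)\).
\end{definition}

\subsection{Base hard problems}

\begin{theorem}[\cite{CLRS,LRS}]\label{thm:base}
Fix \(0<\delta<1/4\). For all large \(m\), both
\[
\fcLP\bigl(\MCut(m),1-\delta,\tfrac12+\delta\bigr)
\quad\text{and}\quad
\fcSDP\bigl(\XOR(m),1-\delta,\tfrac12+\delta\bigr)
\]
are at least \(m^{\Omega(\log m/\log\log m)}\).
\end{theorem}

The first bound is \cite[Theorem~3.2]{CLRS} applied to the gap instances of
\cite{CMM}. The second is \cite[Theorem~6.4]{LRS} applied to those of
\cite{Gri,Sch}. Both quantities are now known to be at least
\(2^{m^{\Omega(1)}}\) for all large \(m\), by \cite[Theorem~1.2]{KMR} with
\cite{CMM} and by \cite[Theorem~2.1]{KL}, respectively.

\section{Reductions with prices}\label{sec:prices}

We reduce to \SCut{} from any graph whose cuts are bounded by an additive
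price.

\begin{definition}[Priced graph]
A \emph{priced graph} on a finite set \(W\) is a weight function \(h\) of
total weight \(1\), together with a \emph{price}
\(p(X)=p_*+\sum_{z\in X}p_z\) with coefficients \(p_*,p_z\ge0\), such that
\begin{equation}\label{eq:price}
h(X)\le p(X)\qquad\text{for all }X\subseteq W.
\end{equation}
\end{definition}

\begin{definition}[Reduction]
Let \(\cP\) be a maximization problem with guarantees \(C_1,S_1\). A
\emph{priced reduction} assigns a priced graph \((h_\cI,p_\cI)\) on a common
set \(W\) to every sound instance \(\cI\), and a set \(X_s\subseteq W\) to
every solution \(s\), so that
\begin{equation}\label{eq:red}
h_\cI(X_s)=\alpha+\beta\val_\cI(s),\qquad p_\cI(X_s)=\pi
\end{equation}
for constants \(\alpha\ge0\) and \(\beta,\pi>0\). Its \emph{gap} is
\(\rho=(\alpha+\beta C_1)/\pi\).
\end{definition}

\begin{theorem}\label{thm:red}
Given a priced reduction, let \(C,S>0\) and an integer \(\ell\ge1\) satisfy
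\begin{equation}\label{eq:levels}
S/C\le\bigl(1-(1+\pi)^{-\ell}\bigr)\rho .
\end{equation}
Then \(\fcLP(\SCut(n,2),C,S)\ge\fcLP(\cP,C_1,S_1)\) for all
\(n>(2|W|)^\ell\), and likewise for \(\fcSDP\).
\end{theorem}

Let \((h,p)\) be a priced graph, and put \(\mu_z=h(\{z\})/2\), so that
\(\sum_{z\in W}\mu_z=1\). Its \emph{gadget} consists of \(W\), two terminals
\(u\) and \(v\), the demand \(h\) on \(W\), and a supply path
\(u\to z\to v\) for each \(z\in W\), with capacities
\[
c(u,z)=(1+p_*)\mu_z+p_z,\qquad c(z,v)=(1+p_*)\mu_z .
\]
The directions serve only for bookkeeping; cuts are undirected. For
\(X\subseteq W\), the set \(X\cup\{v\}\) cuts the arc \((u,z)\) if \(z\in X\)
and the arc \((z,v)\) otherwise. Therefore
\begin{equation}\label{eq:gadget}
X\cup\{v\}\ \text{ cuts capacity }\ 1+p(X)\ \text{ and demand }\ h(X).
\end{equation}

Let \((c_0,d_0)\) be a single arc of capacity \(1\), with no demand. To obtain
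\((c_{k+1},d_{k+1})\), keep all existing demands and replace every arc \(e\)
by a fresh copy of the gadget, with \(u\) at its tail and \(v\) at its head.
The capacities and demands of this copy are multiplied by \(c_k(e)\).

The supply graph after \(\ell\) steps, including arcs of capacity zero,
depends only on \(W\) and \(\ell\). It is series-parallel, so its treewidth is
at most \(2\). It is connected and has \((2|W|)^\ell\) arcs, so it has at most
\((2|W|)^\ell+1\) vertices.

\begin{lemma}[Completeness]\label{lem:complete}
For every \(X\subseteq W\) there is a vertex set \(X^\ell\), independent of
\(h\) and \(p\), with
\[
c_\ell(X^\ell)=(1+p(X))^\ell,\qquad
d_\ell(X^\ell)=h(X)\sum_{k=0}^{\ell-1}(1+p(X))^k .
\]
\end{lemma}

\begin{proof}
We construct sets \(X^k\) that no arc leaves. Let \(X^0\) consist of the head
of the initial arc. Extend \(X^k\) to \(X^{k+1}\) as follows. On an uncut arc,
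put the new vertices on the side of its ends. On an arc entering \(X^k\), add
the copy of \(X\). No arc leaves the resulting set, and \eqref{eq:gadget}
gives
\[
c_{k+1}(X^{k+1})=(1+p(X))\,c_k(X^k),\qquad
d_{k+1}(X^{k+1})=d_k(X^k)+h(X)\,c_k(X^k). \qedhere
\]
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Every vertex set \(Y\) satisfies \(c_\ell(Y)\ge d_\ell(Y)\).
\end{lemma}

\begin{proof}
Call capacity minus demand the \emph{surplus} of a cut. Consider a cut of the
gadget, and let \(X\) be the part of \(W\) on the side opposite to \(u\). If
the cut separates \(u\) and \(v\), its surplus is \(1+p(X)-h(X)\ge1\).
Otherwise its capacity is at least
\(\sum_{z\in X}2\mu_z=\sum_{z\in X}h(\{z\})\ge h(X)\), so its surplus is at
least \(0\). In both cases the gadget has at least the surplus of a unit arc
from \(u\) to \(v\). Hence no replacement decreases the surplus of any cut,
and the surplus is initially nonnegative.
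\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Pad the construction to \(n\) vertices with isolated ones. Take a
\((C,S)\)-approximate formulation of \(\SCut(n,2)\) with feasible region
\(Q\). We use the same region for \(\cP\), letting \(q^s\) be the point of the
cut \((X_s)^\ell\).

For a sound instance \(\cI\), build \((c_\ell,d_\ell)\) from
\((h_\cI,p_\cI)\). By Lemma~\ref{lem:sound}, the instance
\((c,d)=(Sc_\ell,d_\ell)\) is sound. So the formulation provides an affine
function \(g=f_c-Cf_d\) that is nonnegative on \(Q\). With
\(K=(1+\pi)^\ell\), Lemma~\ref{lem:complete} and \eqref{eq:red} give
\[
g(q^s)=SK-C\,\frac{K-1}{\pi}\bigl(\alpha+\beta\val_\cI(s)\bigr)
      =\lambda\bigl(C_1-\val_\cI(s)\bigr)-\gamma ,
\]
where \(\lambda=C(K-1)\beta/\pi>0\), and \(\gamma=C(K-1)\rho-SK\ge0\) by
\eqref{eq:levels}. The affine function \(C_1-(g+\gamma)/\lambda\) therefore
equals \(\val_\cI(s)\) at \(q^s\) and is at most \(C_1\) on \(Q\).
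\end{proof}

\section{\SCut{} and \BSep}\label{sec:hard}

\begin{theorem}[LP/SDP-hardness of \SCut]\label{thm:SC}
Fix \(C,S>0\). For all large \(n\),
\begin{align*}
\fcLP(\SCut(n,2),C,S)&\ge n^{\Omega(\log n/\log\log n)}
 &&\text{if } S/C<2,\\
\fcSDP(\SCut(n,2),C,S)&\ge n^{\Omega(\log n/\log\log n)}
 &&\text{if } S/C<15/14.
\end{align*}
\end{theorem}

Since \(16/15<15/14\), this gives \eqref{eq:BPR} for every choice of
\(\eta,\eta'>0\).

\begin{theorem}[LP-hardness of \BSep]\label{thm:BS}
For every \(n\ge4\) there is a demand \(d\) on \([n]\), supported on a
matching, such that for each fixed \(0<\delta<1/4\) and all large \(n\),
\[
\fcLP\bigl(\BSep(n,d),\delta,\tfrac12-\delta\bigr)
\ge n^{\Omega(\log n/\log\log n)} .
\]
\end{theorem}

The factor \((\frac12-\delta)/\delta\) is arbitrarily large, so this contains
\cite[Theorem~6.2]{BPR}. With the later base bounds quoted after
Theorem~\ref{thm:base}, the same proofs give size \(2^{n^{\Omega(1)}}\) in
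both theorems. Throughout, the base problem has guarantees \(C_1=1-\delta\)
and \(S_1=\frac12+\delta\).

\subsection{LP hardness of \SCut}

\begin{proof}[Proof of Theorem~\ref{thm:SC}, LP case]
A sound instance of \(\MCut(m)\) is already a priced graph on \(W=[m]\), with
the constant price \(p=\frac12+\delta\). Taking \(X_x=\{i:x_i=1\}\) gives a
priced reduction with
\[
\alpha=0,\qquad \beta=1,\qquad \pi=\tfrac12+\delta,\qquad
\rho=\frac{1-\delta}{1/2+\delta}.
\]
Choose \(\delta\) so that \(\rho>S/C\), and then \(\ell\) satisfying
\eqref{eq:levels}. Neither depends on \(m\). The largest \(m\) with
\((2m)^\ell<n\) is \(n^{\Omega(1)}\), and Theorems~\ref{thm:red}
and~\ref{thm:base} finish the proof.
\end{proof}

\subsection{SDP hardness of \SCut}

We reduce from \(\XOR(m)\). Let \(W\) consist of the \(2m\) \emph{literals}
\((i,a)\), read as ``\(x_i=a\)'', and the \(8\binom m3\) \emph{triples}, that
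is, assignments to three of the variables. Each triple satisfies exactly one
equation on its three variables. Let \(T_e\) be the set of the four triples of
an equation \(e\).

Define a weighted graph \(H_e\) on \(T_e\) and the six literals of the
variables of \(e\):
\begin{enumerate}
\item join each triple to the three literals it contradicts, with weight
\(1\);
\item join the two literals of each variable, with weight \(2\).
\end{enumerate}
The total weight is \(18\), and every literal meets exactly two edges of
weight \(1\). For a sound instance \(\cI\), put
\[
h_\cI=\frac1{18}\,\E_{e\sim\cI}H_e,\qquad
p_\cI(X)=\frac1{18}\Bigl(13+2\delta+\E_{e\sim\cI}|X\cap T_e|\Bigr).
\]
For an assignment \(x\), let \(X_x\) contain the literals \((i,x_i)\) and,
for every possible equation \(e\), one triple of \(T_e\) closest to \(x\) in
Hamming distance. Ties are broken by a fixed rule, so \(X_x\) does not depend
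on \(\cI\).

\begin{lemma}[Gadget]\label{lem:xor}
If the literals in \(X\subseteq W\) are exactly the \((i,x_i)\), then for
every equation \(e\),
\[
H_e(X)-|X\cap T_e|\le 12+2\chi(x\text{ satisfies }e),
\]
with equality for \(X=X_x\).
\end{lemma}

\begin{proof}
The edges of weight \(2\) contribute \(6\). A triple at distance \(r\) from
\(x\) has \(r\) neighbours in \(X\). It contributes \(r\) if it lies outside
\(X\), and \((3-r)-1=2-r\) if it lies inside. The four distances are
\(0,2,2,2\) if \(x\) satisfies \(e\), and \(1,1,1,3\) otherwise. The sum of
\(\max(r,2-r)\) is \(8\) in the first case and \(6\) in the second. In both
cases it is attained by putting just one closest triple in \(X\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SC}, SDP case]
We first check \eqref{eq:price}. If both literals of a variable are on the
same side of \(X\), move one of them across. In each \(H_e\) containing it,
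the cut gains weight \(2\) and loses at most \(2\). The price does not change.
So we may assume that the literals in \(X\) form an assignment \(x\).
Averaging Lemma~\ref{lem:xor} over \(e\sim\cI\) then gives
\[
18\bigl(h_\cI(X)-p_\cI(X)\bigr)\le 12+2\val_\cI(x)-(13+2\delta)\le0 .
\]

Next, \(|X_x\cap T_e|=1\) for all \(e\), so the equality case of the lemma
gives \eqref{eq:red}:
\[
h_\cI(X_x)=\frac{13+2\val_\cI(x)}{18},\qquad
p_\cI(X_x)=\frac{14+2\delta}{18},\qquad
\rho=\frac{15-2\delta}{14+2\delta}.
\]
Choose \(\delta\) so that \(\rho>S/C\), and then \(\ell\) satisfying
\eqref{eq:levels}. Since \(|W|=O(m^3)\), the largest \(m\) with
\((2|W|)^\ell<n\) is \(n^{\Omega(1)}\). Apply Theorems~\ref{thm:red}
and~\ref{thm:base}.
\end{proof}

\begin{remark}\label{rem:gap}
In \cite{BPR} the factor \(16/15\) is inherited from Theorem~7.1 there, on
\MCut. Its proof starts from systems of equations \(x_i+x_j+x_k=0\) with
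optimum at most \(\frac12+\delta\). As the problem is defined there, no such
systems exist, because the zero assignment satisfies every equation. The
argument above treats both right-hand sides alike. It neither uses nor proves
the statement about \MCut.
\end{remark}

\subsection{\BSep{} with a matching as demand graph}

\begin{proof}[Proof of Theorem~\ref{thm:BS}]
Let \(m=\lfloor n/2\rfloor-1\). The vertices are the \(2m\) literals
\((i,a)\), two vertices \(y,y'\), and one isolated vertex if \(n\) is odd. Put
demand \(1\) on each pair \(\{(i,0),(i,1)\}\) and demand \(3m\) on
\(\{y,y'\}\). Then \(D/4=m\). So a cut is feasible exactly when it separates
\(y\) from \(y'\) or separates all \(m\) pairs of literals. For an assignment
\(x\), let \(x^*=\{(i,x_i):i\in[m]\}\), which is feasible.

Let \(\cI\) be a sound instance of \(\MCut(m)\). Give \(\{y,y'\}\) capacity
\(1\). Split the weight of each constraint \(x_i\ne x_j\) equally between the
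supply edges \(\{(i,0),(j,1)\}\) and \(\{(i,1),(j,0)\}\). The set \(x^*\) cuts
both edges if \(x_i=x_j\) and neither otherwise, so
\(c(x^*)=1-\val_\cI(x)\). A feasible cut either separates \(y\) from \(y'\),
at cost at least \(1\), or agrees with some \(x^*\) on the literals, at cost
at least \(\frac12-\delta\). Hence \(c\) is sound. If \(f\) represents \(c\)
in a \((\delta,\frac12-\delta)\)-approximate formulation, then \(1-f\) equals
\(\val_\cI(x)\) at the point of \(x^*\) and is at most \(1-\delta\) on the
feasible region. The same LP is thus a formulation of \(\MCut(m)\), and
Theorem~\ref{thm:base} applies.
\end{proof}

For any other balance threshold \(\theta D\) with \(0<\theta<1\), replace
\(3m\) by \((1/\theta-1)m\). Like the statement in \cite{BPR}, the theorem
concerns a single threshold, and we make no claim about bicriteria
approximation.

\end{document}
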